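\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Fundamental Limits of Caching: Small Buffers\\ When Files Outnumber Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fan and Letaief found the optimal peak rate of caching with small buffers when the number of files $N$ is at most the number of users $K$. This work treats $N\ge K$. A new coded placement is shown to achieve the rate $K-\sigma M$ on an explicit interval of small cache sizes $M$, where
\[
\sigma=\frac{K(K+1)}{N+\min_{g\in\{1,\ldots,K\}}\left(K/g+g(N-K)\right)}.
\]
This rate is below that of every uncoded placement exactly when $N<3K/2$. For all $N\ge K$, it is proved optimal among schemes whose placement is linear and whose broadcast is an arbitrary function of the requested files. With linear placement and unrestricted broadcasts, it is asymptotically optimal as $K\to\infty$ with $N/K=1+1/g^2$, for each positive integer $g$. With no restriction at all, the saving $\sigma M$ cannot be increased by more than $15\%$. Finally, if $N\ge K(K+1)/2$ and the broadcast depends only on the requested files, the Maddah-Ali--Niesen scheme is proved optimal at every cache size among all placements, linear or not.
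\end{abstract}

\section{Introduction}
A caching system fills the memories of its users before their requests are known, and later serves all requests with one broadcast. Maddah-Ali and Niesen \cite{man} showed that coding in the broadcast reduces the peak rate far more than local storage alone does. With at least as many files as users, their scheme is optimal among uncoded placements \cite{wan,yma}. Uncoded placement is also within a factor of about two of the unrestricted optimum \cite{yma2}. It remains to understand how much is gained by coding the cache contents.

Chen, Fan and Letaief \cite{cfl} answered this question for $N\le K$ and $M\le 1/K$. Each user stores a sum of subfiles, one from every file, and the cut-set bound is met. Further coded placements for $N\le K$ were given in \cite{tianchen,gv}, further optimality results in \cite{kumar,tian}, and the linear tradeoff for $N=K=3$ in \cite{caoxu}.

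When $N>K$, some files are always unrequested. A cached sum that contains one of them is wasted in the schemes of \cite{cfl,gv}. The shorter sums of G\'omez-Vilardeb\'o \cite{gv} avoid this waste part of the time. His scheme, stated for all $N$ and $K$ in \cite{tuninetti}, has a better initial slope than \cite{man} when $3N<4K-1$. In the other direction, the initial slope of \cite{man} is optimal when $N\ge K(K+1)/2$ \cite{yma2}; the case $K=2$ is due to Tian \cite{tian}.

We construct a placement in which the cache contains the full placement of \cite{gv} for \emph{every} choice of $K$ files, and each additional file costs only one subfile of memory. The construction uses the multilinear algebra behind the determinant codes of distributed storage \cite{det,duursma}. We then prove a matching converse, for every $N\ge K$, when the placement is linear and the server uses only the requested files. Two further converses each drop one of these assumptions. The first is asymptotic, and the second is exact for large libraries. We do not determine the exact slope when both assumptions are dropped.

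\section{Problem Setting}
A server holds $N$ independent files $W_1,\ldots,W_N$, each uniform on $\F_q^F$. It reaches $K$ users through a shared error-free link, where $N\ge K\ge2$. We write $\alpha=N/K$ and $[n]=\{1,\ldots,n\}$. User $k$ caches a function $Z_k$ of the files, of at most $MF$ symbols. For a demand $d\in[N]^K$, the server broadcasts a function $X_d$ of the files, of at most $RF$ symbols. The pair $(M,R)$ is achievable if, for some $q$ and as $F\to\infty$, every user $k$ recovers $W_{d_k}$ from $(Z_k,X_d)$ with vanishing error probability for every $d$. Entropies are in $q$-ary units. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(W_{d_k}|Z_k,X_d)\le\delta,\qquad \delta=o(F).
\end{equation}

We consider two restrictions.
\begin{itemize}
\item The placement is \emph{linear} if each $Z_k$ is a linear function of the library. It may mix files freely, and different caches may overlap in any way.
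\item The delivery is \emph{request-only} if each $X_d$ is a function, not necessarily linear, of $W_{d_1},\ldots,W_{d_K}$. This describes a server that reads only the files it is asked for.
\end{itemize}
The decoders are always arbitrary. The smallest achievable rate is denoted by $R^*(M)$. Under the first, the second or both restrictions it is denoted by $R_{\rm lin}(M)$, $R_{\rm req}(M)$ or $R_{\rm lin,req}(M)$.

For comparison, $R_c(M)$ denotes the rate of \cite{man}, which interpolates linearly between the points $(tN/K,(K-t)/(t+1))$, $t=0,\ldots,K$. That scheme satisfies both restrictions, and
\begin{equation}\label{eq:man}
R_c(M)=K-\frac{K(K+1)}{2N}M,\qquad 0\le M\le N/K.
\end{equation}

\section{Main Results}
For $g\in[K]$, let
\begin{equation}
M_g=\frac1g+\frac{N-K}{K},\qquad R_g=K-\frac{K+1}{g+1},
\end{equation}
and let
\begin{equation}\label{eq:sigma}
\sigma=\max_{g\in[K]}\frac{K-R_g}{M_g}
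=\max_{g\in[K]}\frac{K(K+1)}{N+K/g+g(N-K)}.
\end{equation}
For $N>K$, the maximum is attained at the smallest $g$ with $g(g+1)(N-K)\ge K$. For $N=K$, it is attained at $g=K$. We call this value $g^*$.

\begin{thm}\label{thm:1}
For $N\ge K$ and $g\in[K]$, the pair $(M_g,R_g)$ is achievable with linear placement and request-only delivery. Hence so is the rate $K-\sigma M$ for $0\le M\le M_{g^*}$.
\end{thm}

\begin{thm}\label{thm:2}
For $N\ge K$, every scheme with linear placement and request-only delivery satisfies $R\ge K-\sigma M$. Therefore
\begin{equation}
R_{\rm lin,req}(M)=K-\sigma M,\qquad 0\le M\le M_{g^*}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:3}
For $N>K$, linear placement and unrestricted delivery, and every $\theta\in[0,1]$,
\begin{equation}\label{eq:thm3}
\frac{K-R_{\rm lin}(M)}{K}\le\theta^2M+\max\{0,(1-\theta)^2-(\alpha-1)\theta^2\}
+\frac{9\alpha M}{(\alpha-1)K^{1/4}}.
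\end{equation}
\end{thm}

\begin{thm}\label{thm:4}
For $N\ge K(K+1)/2$, arbitrary placement and request-only delivery,
\begin{equation}
R_{\rm req}(M)=R_c(M),\qquad 0\le M\le N.
\end{equation}
\end{thm}

The following corollary bounds what could be gained by lifting the assumptions of Theorem~\ref{thm:2}. Its last part uses the converse of \cite{yma2}.

\begin{cor}\label{cor:1}
In (a) and (b), let $K\to\infty$ with $\alpha$ fixed.
\begin{enumerate}
\item[(a)] If $g$ is a positive integer and $1<\alpha\le1+1/g^2$, then $R_{\rm lin}(M_g)/R_g\to1$.
\item[(b)] If $1<\alpha\le2$, then $K-R_{\rm lin}(M)\le(1.03+o(1))\sigma M$, uniformly in $M$. If $\alpha=1+1/g^2$ for a positive integer $g$, then $1.03$ can be replaced by $1$.
\item[(c)] For all $N\ge K$ and all $M$, $K-R^*(M)\le1.15\,\sigma M$.
\end{enumerate}
\end{cor}

The choice $g=1$ gives the first corner point of \cite{man}, and $g=K=N$ gives the point $(1/K,K-1)$ of \cite{cfl}. The denominator in (\ref{eq:sigma}) is convex in $g$, and it is smaller at $g=2$ than at $g=1$ if and only if
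\begin{equation}
N<3K/2.
\end{equation}
Below this threshold, memory sharing gives $R^*(M)<R_c(M)$ for all $0<M<N/K$. At or above it, Theorem~\ref{thm:2} shows that no linear placement with request-only delivery improves on (\ref{eq:man}).

The placement of \cite{gv} with sums of $g$ subfiles, applied directly to $N$ files, reduces the rate per unit of memory by $\frac{g(K+1)}{g+1}\binom Kg/\binom Ng$ \cite[Eq.~(6)]{tuninetti}. Theorem~\ref{thm:1} replaces the ratio of binomials by $1/(1+g(\alpha-1))$. This is strictly larger for $g\ge2$ and $N>K$, since $\binom Ng/\binom Kg\ge\alpha^g>1+g(\alpha-1)$.

Theorem~\ref{thm:4} may be compared with \cite{yma2}, where $R_c$ is shown to be optimal without restrictions for $K\le5$ as $N\to\infty$. It implies that, for any $K$ and $N\ge K(K+1)/2$, a better scheme would have to broadcast something that depends on files nobody requested.

\section{Examples}
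{\bf Example 1.} Let $N=4$, $K=3$ and $g=2$. We show that $(5/6,5/3)$ is achievable, whereas $R_c(5/6)=7/4$. Take $\F_4=\{0,1,\omega,\omega+1\}$ and the vectors
\[
v_1=(1,0),\quad v_2=(0,1),\quad v_3=(1,1),\quad v_4=(1,\omega).
\]
The files $A,B,C,D$ have six symbols each. Split $A$ into $A_1,A_2,A_3\in\F_4^2$, and let $A_k[n]$ be the inner product of $A_k$ and $v_n$. Any two of these four symbols determine $A_k$. The other files are treated in the same way. User $k$ is to know the six sums
\begin{align*}
Z_k[12]&=A_k[2]+B_k[1],& Z_k[13]&=A_k[3]+C_k[1],& Z_k[14]&=A_k[4]+D_k[1],\\
Z_k[23]&=B_k[3]+C_k[2],& Z_k[24]&=B_k[4]+D_k[2],& Z_k[34]&=C_k[4]+D_k[3].
\end{align*}
It needs to store only five of them, because
\[
(\omega+1)Z_k[12]+Z_k[13]+Z_k[14]+\omega Z_k[23]+Z_k[24]+Z_k[34]=0.
\]

For the demand $(A,B,C)$, the server sends $B_1[1]$, $C_1[1]$, $A_2[2]$, $C_2[2]$, $A_3[3]$, $B_3[3]$ and
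\[
A_2[3]+A_3[2],\quad B_1[3]+B_3[1],\quad C_1[2]+C_2[1],\quad A_2[3]+B_1[3]+C_1[2].
\]
User 1 obtains $A_1[2]$ and $A_1[3]$ from $Z_1[12]$ and $Z_1[13]$. Adding $Z_1[23]$ to the last transmission gives $A_2[3]$, and then $A_3[2]$ follows. It now has two symbols of each subfile of $A$. Users 2 and 3 decode similarly. Ten symbols were sent, so the rate is $5/3$.

{\bf Example 2.} Let $N=12$ and $K=9$. The schemes of \cite{man} and \cite{gv} both start with the rate $9-3.75M$. Here $g^*=2$. A file has $72$ symbols, and the $66$ pairwise sums of a user are determined by $60$ stored symbols. The resulting rate is $9-4M$ for $M\le5/6$. By Theorem~\ref{thm:2}, it is optimal for linear placement with request-only delivery.

\section{Proof Of Theorems}
We first give the scheme and then the three converses. In the converses, a space $U$ of linear forms on the library is identified with the random variable that lists their values. Thus $H(U)=\dim U$ and $H(U'|U)=\dim U'-\dim(U'\cap U)$. Files and linear caches are such spaces. We write $W_S=(W_n)_{n\in S}$ and $W_{<k}=(W_1,\ldots,W_{k-1})$.

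For any function $Z$ of the library, and a uniformly random ordering $\pi$ of the files, put
\[
e_s(Z)=\E_\pi\, I(Z;W_{\pi(s)}|W_{\pi(1)},\ldots,W_{\pi(s-1)}).
\]
The mutual information equals $F-H(W_{\pi(s)}|Z,W_{\pi(1)},\ldots,W_{\pi(s-1)})$. Hence
\begin{equation}\label{eq:han}
0\le e_1(Z)\le\cdots\le e_N(Z),\qquad \sum_{s=1}^Ne_s(Z)=H(Z).
\end{equation}
We let $\bar e_s=\frac1{KF}\sum_ke_s(Z_k)$. This sequence is nondecreasing and has sum at most $M$.

\subsection{Proof of Theorem 1}
Let $q\ge N$ be a power of two. Choose Vandermonde vectors $v_1,\ldots,v_N\in\F_q^{K-1}$, so that any $K-1$ of them form a basis. Put $\beta=\binom{K-1}{g-1}$ and $F=K\beta=g\binom Kg$. Longer files are handled block by block.

\emph{Placement.} Split $W_n$ into $K$ subfiles $W_{n,k}$ of $\beta$ symbols. The alternating $(g-1)$-linear forms on $\F_q^{K-1}$ make up a space of dimension $\beta$, so we regard each subfile as such a form (a scalar if $g=1$). For a set $B\subseteq[N]$ of size $g-1$, let $W_{n,k}[B]$ be its value on $(v_b)_{b\in B}$. The order of the arguments does not matter in characteristic two. User $k$ is to know
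\begin{equation}\label{eq:sums}
Z_k[A]=\sum_{n\in A}W_{n,k}[A\setminus\{n\}]\qquad\text{for all }A\subseteq[N],\ |A|=g.
\end{equation}

To count the memory needed, let $\phi:\F_q^N\to\F_q^{K-1}$ send the $n$th unit vector to $v_n$, and define
\[
\Omega(x_1,\ldots,x_g)=\sum_{i=1}^g\sum_{n=1}^N(x_i)_n\,
W_{n,k}(\phi x_1,\ldots,\phi x_{i-1},\phi x_{i+1},\ldots,\phi x_g).
\]
This multilinear form is alternating: if $x_i=x_{i'}$, the terms $i$ and $i'$ cancel and the others vanish. Its values on unit vectors are the sums (\ref{eq:sums}). It vanishes whenever two of its arguments lie in $\ker\phi$.

Take a basis of $\F_q^N$ with $N-K+1$ vectors in $\ker\phi$ and $K-1$ other vectors. Then $\Omega$ is determined by its values on the $g$-subsets of this basis that contain at most one kernel vector. User $k$ stores these values. Their number is
\[
\binom{K-1}{g}+(N-K+1)\beta=\binom Kg+(N-K)\beta=M_gF.
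\]

\emph{Delivery.} Let $D$ be the set of requested files, and fix $S\supseteq D$ with $|S|=K$. For $n\in D$, the vectors $v_b$ with $b\in S\setminus\{n\}$ form a basis. Hence the $\beta$ symbols $W_{n,k}[A\setminus\{n\}]$, with $n\in A\subseteq S$ and $|A|=g$, are coordinates of $W_{n,k}$. In these coordinates, (\ref{eq:sums}) restricted to $A\subseteq S$ is the placement of \cite{gv} for $K$ files. The delivery below is a version of the one given there.

For each $m\in D$, choose one user $u(m)$ requesting $W_m$ as its leader.
\begin{enumerate}
\item For each non-leader $k$ and each $n\in D$, send $W_{n,k}+W_{n,u(d_k)}$.
\end{enumerate}
Every user requesting $W_m$ can now compute $Z_{u(m)}[A]$ for all $A\subseteq D$. It remains to deliver, to the users requesting $W_n$, the symbols
\[
y(n,m,A)=W_{n,u(m)}[A\setminus\{n\}],\qquad m\in D,\quad n\in A\subseteq S,\quad |A|=g.
\]
These fall into three classes.
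\begin{enumerate}
\setcounter{enumi}{1}
\item If $A\not\subseteq D$, send $y(n,m,A)$.
\item If $m\in A\subseteq D$, send $y(n,m,A)$ for $n\in A\setminus\{m\}$. The users requesting $W_m$ obtain $y(m,m,A)$ from $Z_{u(m)}[A]$.
\item If $A\subseteq D$ and $m\notin A$, group the symbols by $Q=A\cup\{m\}$. A group consists of the $g(g+1)$ symbols $y_{n,m}=y(n,m,Q\setminus\{m\})$ with distinct $n,m\in Q$. For each $n\in Q$, let $s_n$ be one of the $g$ symbols $y_{n,m}$, and send its sum with each of the other $g-1$. Also send $\sum_{n\in Q}s_n$. A user requesting $W_m$ knows $Z_{u(m)}[Q\setminus\{m\}]=\sum_{n\ne m}y_{n,m}$. It computes $\sum_{n\ne m}s_n$, then $s_m$, and then all its symbols in the group.
\end{enumerate}

Only requested files are used. Compared with sending them in full, Step 3 saves $g\binom{|D|}g$ symbols and Step 4 saves $g\binom{|D|}{g+1}$. The total sent is therefore
\[
|D|F-g\binom{|D|+1}{g+1}.
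\]
This is nondecreasing in $|D|\le K$, since its increments are $g\binom Kg-g\binom{|D|}g\ge0$. At $|D|=K$ it equals $R_gF$. Memory sharing with $(0,K)$ completes the proof.

\subsection{Proof of Theorem 2}
For $N=K$ the claim is the cut-set bound $R\ge K-KM$ \cite{man}, so let $N>K$. Put $j=\bar e_1+\cdots+\bar e_K$ and $y=\bar e_K$. By (\ref{eq:han}),
\begin{equation}\label{eq:mem}
j+(N-K)y\le M.
\end{equation}
We shall prove that, up to terms that vanish as $F\to\infty$,
\begin{equation}\label{eq:facet}
\frac{K-R}{K+1}\le\frac{m-1}{m+1}\,j+\frac{K}{m(m+1)}\,y\qquad\text{for every integer }m\ge1.
\end{equation}
With $j$ read as storage and $y$ as repair bandwidth, (\ref{eq:facet}) has the form of the tradeoff of exact-repair regenerating codes with $K+1$ nodes. That tradeoff was proved for linear codes in \cite{pk} and for all codes in \cite{tianregen}. We claim no novelty for it, but it does not apply directly, because a cache also depends on the file that its owner requests. The proof below is self-contained. Its auxiliary variables are copies in the sense of Zhang and Yeung \cite{zy}.

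Order the files uniformly at random, relabel them accordingly, and let $S=[K]$. Independently, assign the $K$ files of $S$ to the users by a uniformly random bijection. Fix these choices for the moment, and let $X$ be the broadcast.

Put $Z_u^S=Z_u\cap W_S$. A complement of $Z_u^S$ in $Z_u$ meets $W_S$ trivially, so it is independent of $W_S$. Since $X$ is a function of $W_S$, the user $u$ requesting $W_l$ has
\begin{equation}\label{eq:short}
H(W_l|Z_u^S,X)\le\delta.
\end{equation}

\emph{Step 1: a chain of auxiliary variables.} Let $T_1=X$. Given $(W_S,T_i)$, draw $C_1,\ldots,C_K$ independently, with $C_k$ following the conditional law of $W_{<k}$ given $(W_k,T_i)$. Put $T_{i+1}=(T_i,C_1,\ldots,C_K)$. The triples $(W_k,T_i,C_k)$ and $(W_k,T_i,W_{<k})$ have the same law. Hence
\begin{equation}\label{eq:copy}
H(Y|T_{i+1})\le H(Y|T_i,W_{<k})\qquad\text{for every function $Y$ of $W_k$.}
\end{equation}
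Let $J_i=H(W_S|T_i)$ and $L_i=\sum_kH(W_k|T_i)$. By (\ref{eq:copy}), $L_{i+1}\le J_i$. By the conditional independence of the $C_k$,
\[
J_i-J_{i+1}\le\sum_kI(W_k;C_k|T_i)=\sum_kI(W_k;W_{<k}|T_i)=L_i-J_i.
\]
It follows that $L_{i+1}-J_{i+1}\le J_i-J_{i+1}\le L_i-J_i$, and so $J_i\ge iJ_1-(i-1)L_1$. Moreover $J_1\ge(K-R)F$, and (\ref{eq:short}) gives $L_1\le\sum_u\dim Z_u^S+K\delta$. Therefore
\begin{equation}\label{eq:lower}
\sum_{i=1}^mJ_i\ge\binom{m+1}2(K-R)F-\binom m2\sum_u\dim Z_u^S-o(F).
\end{equation}

\emph{Step 2: subspaces attached to one cache.} Fix a user $u$ and write $Z=Z_u^S$. Starting from $P_{0,k}=0$, define
\[
P_i=\bigoplus_{k\in S}P_{i,k},\qquad P_{i,k}=W_k\cap(Z+P_{i-1}+W_{<k}).
\]
These spaces depend on the order of the files, but not on which file the user requests. We have $\dim P_{i,k}=I(Z+P_{i-1};W_k|W_{<k})$, and thus
\begin{equation}\label{eq:peel}
\sum_{k\ge l}\dim P_{i,k}=H(Z+P_{i-1}|W_{<l}).
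\end{equation}
Taking $l=1$ gives $\dim P_i\le\dim Z+\dim P_{i-1}$. Also, by induction on $i$, the space $P_{i,k}$ lies in the projection of $Z$ onto $W_k$. Consequently
\begin{equation}\label{eq:dims}
\dim P_i\le i\dim Z,\qquad \dim P_{i,k}\le I(Z_u;W_k|W_{S\setminus\{k\}}).
\end{equation}

\emph{Step 3: the contribution of one user.} Suppose that $u$ requests $W_l$. Put
\[
P_i'=\bigoplus_{k>l}P_{i,k},\qquad \Gamma_i=\sum_{k>l}H(P_{i,k}|T_{i+1}),\qquad V_i=Z+P'_{i-1}.
\]
For $k>l$, the variable $P_{i,k}$ is a function of $W_k$ and also of $(V_i,W_{<k})$. By (\ref{eq:short}) and (\ref{eq:copy}),
\begin{align*}
H(V_i|T_i,W_{<l})&=\sum_{k\ge l}I(V_i;W_k|T_i,W_{<k})\\
&\ge H(W_l|T_i,W_{<l})-\delta+\sum_{k>l}H(P_{i,k}|T_i,W_{<k})\\
&\ge H(W_l|T_i,W_{<l})-\delta+\Gamma_i.
\end{align*}
On the other hand, by (\ref{eq:peel}),
\begin{align*}
H(V_i|T_i,W_{<l})&\le H(P'_{i-1}|T_i)+H(V_i|P'_{i-1},W_{<l})\\
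&\le\Gamma_{i-1}+\dim P_{i,l}+\dim P_i'-\dim P'_{i-1}.
\end{align*}
We combine the two bounds and sum over $i\le m$. As $\Gamma_0=0$ and $\Gamma_m\ge0$, this gives
\begin{equation}\label{eq:user}
\sum_{i=1}^mH(W_l|T_i,W_{<l})\le\sum_{k\ge l}\dim P_{m,k}+\sum_{i=1}^{m-1}\dim P_{i,l}+m\delta.
\end{equation}

\emph{Step 4: averaging.} Sum (\ref{eq:user}) over the users. The left side becomes $\sum_iJ_i$. Now average over the order of the files and the assignment. The mean of $\frac1K\sum_u\dim Z_u^S$ is $jF$.

The first sums on the right have $\binom{K+1}2$ terms in all, each of mean at most $yF$ by (\ref{eq:dims}). In the second sums, the request $l$ of a given user is uniform and independent of its spaces $P_{i,k}$. The mean of $\dim P_{i,l}$ over $l$ is therefore $\dim P_i/K\le i\dim Z_u^S/K$. Hence
\[
\E\sum_{i=1}^mJ_i\le\binom{K+1}2yF+\binom m2jF+o(F).
\]
Together with (\ref{eq:lower}), this yields
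\[
\binom{m+1}2(K-R)\le(K+1)\binom m2j+\binom{K+1}2y+o(1),
\]
which is (\ref{eq:facet}).

\emph{Step 5: combining two inequalities.} Write the right side of (\ref{eq:facet}) as $a_mj+b_my$, and let $g=g^*$. The quantity
\[
b_m-(N-K)a_m=\frac{K-m(m-1)(N-K)}{m(m+1)}
\]
is positive for $m=g$ and nonpositive for $m=g+1$. Some convex combination of these two inequalities therefore has right side $a(j+(N-K)y)$ with $a\ge0$. By (\ref{eq:mem}), this is at most $aM$.

At $(j,y)=(1/g,1/K)$, both right sides equal $1/(g+1)$. Hence $aM_g=1/(g+1)$, that is, $(K+1)a=\sigma$. This proves $K-R\le\sigma M$.

\subsection{Proof of Theorem 3}
A linear placement is also linear over the prime subfield, so we take $q$ prime. We need two lemmas. The first is the entropy form of the Brascamp--Lieb inequality for finite groups \cite{christ}. We include a proof by the doubling argument of \cite{gengnair}.

\begin{lem}\label{lem:bl}
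Let $U_0,B_1,\ldots,B_K$ be subspaces of a space $V$ of linear forms, and let $\lambda\ge0$. For every random variable $X$,
\[
I(X;V|U_0)-\lambda\sum_lI(X;B_l|U_0)\ge
\min_{U_0\subseteq U\subseteq V}\Big[H(U|U_0)-\lambda\sum_lI(U;B_l|U_0)\Big].
\]
\end{lem}
\begin{IEEEproof}
For a random point $\xi$ of the dual space of $V$ on which $U_0$ vanishes, let $\Psi(\xi)=H(\xi)-\lambda\sum_lH(B_l(\xi))$. Choose a maximizer $\xi$ of largest entropy, and let $\xi'$ be an independent copy. The chain rule gives
\[
2\Psi(\xi)\le\Psi(\xi+\xi')+\Psi(\xi|\xi+\xi'),
\]
where the last term is the average of $\Psi$ over the conditional laws. So $\xi+\xi'$ is also a maximizer. Then $H(\xi+\xi')\le H(\xi)$, which makes $\xi+\xi'$ independent of $\xi'$. Hence $\xi$ is uniform on a coset of a subspace, and $\max\Psi=H(V|U)-\lambda\sum_lH(B_l|U)$ for some $U\supseteq U_0$.

Since $\Psi$ is translation invariant, this maximum bounds $H(V|X,U_0)-\lambda\sum_lH(B_l|X,U_0)$ from above. Subtracting both quantities from $H(V|U_0)-\lambda\sum_lH(B_l|U_0)$ proves the lemma.
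\end{IEEEproof}

Next, let $Z_1,\ldots,Z_K,Y_1,\ldots,Y_K$ be subspaces with sum $V$. Put $z=\sum_lH(Z_l)$ and $b=\sum_nH(Y_n)$. For $0<\lambda\le1$, a permutation $d$ of $[K]$ and $U\subseteq V$, define
\begin{align*}
c_\lambda(U)&=H(U)+\lambda\sum_lH(Z_l|U)+\lambda\sum_nH(Y_n|U),\\
c^d_\lambda(U)&=H(U)+\lambda\sum_lH(Z_l+Y_{d_l}|U).
\end{align*}
Both functions are submodular on subspaces, because $\dim U$ is modular and $\dim(B+U)$ is submodular in $U$. Clearly $c^d_\lambda\le c_\lambda$. The second lemma shows that a random demand changes the minimum very little. Its proof combines interpolation, as in \cite{bgt}, with pinning, as in \cite{montanari}.

\begin{lem}\label{lem:match}
For a uniformly random permutation $d$,
\[
\min c_\lambda-\E\min c_\lambda^d\le4(z+b)/\sqrt K.
\]
\end{lem}
\begin{IEEEproof}
For a list $\mathcal B$ of subspaces, let
\[
\rho_{\mathcal B}(A)=\min_{U\supseteq A}\Big[H(U)+\lambda\sum_{B\in\mathcal B}H(B|U)\Big].
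\]
We first bound the effect of replacing two entries $Z,Y$ by the single entry $Z+Y$. Fix $Q$, and write $\rho(A)=\rho_{\mathcal B}(A+Q)$. This function is nondecreasing and submodular.

For some $A\subseteq Z+Y$ we have $\rho_{(\mathcal B,Z+Y)}(Q)=\rho(A)+\lambda H(Z+Y|A)$; take $A$ to be the intersection of $Z+Y$ with a minimizing $U$. Put $A_1=A\cap Z$ and $A_2=Y\cap(A+Z)$. Then $A+Z=Z+A_2$ and $H(Z+Y|A)=H(Z|A_1)+H(Y|A_2)$. Submodularity and monotonicity give
\begin{align*}
\rho(A)&\ge\rho(A_1)+\rho(Z+A_2)-\rho(Z)\\
&\ge\rho(A_1)+\rho(A_2)+\rho(Z+Y)-\rho(Y)-\rho(Z)\\
&\ge\rho(A_1+A_2)+\rho(0)+\rho(Z+Y)-\rho(Y)-\rho(Z).
\end{align*}
Also $\rho_{(\mathcal B,Z,Y)}(Q)\le\rho(A_1+A_2)+\lambda H(Z|A_1)+\lambda H(Y|A_2)$. Hence
\begin{equation}\label{eq:merge}
\rho_{(\mathcal B,Z,Y)}(Q)-\rho_{(\mathcal B,Z+Y)}(Q)\le[\rho(Z)-\rho(0)]-[\rho(Z+Y)-\rho(Y)].
\end{equation}

Now relabel the $Z_l$ and the $Y_n$ by independent uniform permutations, and match $Z_k$ with $Y_k$. Let $r=\lceil\sqrt K\rceil$ and $Q_t=Y_{K-r+1}+\cdots+Y_{K-r+t}$ for $0\le t\le r$. Let $\mathcal B_s$ consist of $Z_k+Y_k$ for $k\le s$, and of $Z_k$ and $Y_k$ separately for $s<k\le K-r$.

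Apply (\ref{eq:merge}) to $\rho_{\mathcal B_{s-1}}(Q_t)-\rho_{\mathcal B_s}(Q_t)$, for $t<r$. Exchanging $Y_s$ with $Y_{K-r+t+1}$ shows that the second bracket at $t$ has the same mean as the first bracket at $t+1$. The first bracket always lies between $0$ and $H(Z_s)$. For $t$ uniform in $\{0,\ldots,r-1\}$, the mean of the difference thus telescopes to at most $z/(Kr)$. Summing over $s$,
\[
\E\big[\rho_{\mathcal B_0}(Q_t)-\rho_{\mathcal B_{K-r}}(Q_t)\big]\le z/r.
\]
Finally,
\[
\min c_\lambda\le\rho_{\mathcal B_0}(Q_t)+\sum_{k>K-r}\big(H(Z_k)+H(Y_k)\big),\qquad
\rho_{\mathcal B_{K-r}}(Q_t)\le\min c^d_\lambda+H(Q_t).
\]
The total mean loss is at most $z/r+r(z+2b)/K\le4(z+b)/\sqrt K$.
\end{IEEEproof}

We now prove the theorem. Fix a set $S$ of $K$ files, relabelled as $[K]$. Let $Z_{[K]}=\sum_lZ_l$, and put
\[
Y_n=W_n\cap(Z_{[K]}+W_{S\setminus\{n\}}),\qquad h=H(Z_{[K]}|W_S).
\]
Define $V$, $z$ and $b$ as above. Since $Z_{[K]}\cap W_S\subseteq\bigoplus_nY_n$, we have $V\cap W_S=\bigoplus_nY_n$. Thus $H(V)=b+h$ and $H(W_S|V)=KF-b$. For a permutation $d$, the broadcast $X=X_d$ satisfies, by (\ref{eq:fano}),
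\begin{equation}\label{eq:start}
RF\ge I(X;V)+I(X;W_S|V)\ge I(X;V)+KF-b-K\delta.
\end{equation}

\emph{Step 1: a filtration that does not depend on $d$.} Let $m=\lceil K^{1/4}\rceil$ and $\lambda_i=i/m$. For $i\in[m]$, let $U_i$ minimize $c_{\lambda_i}$. We may take $U_m=V$, since $c_1(U)\ge H(V)$. Put $f_i=c_{\lambda_i}/\lambda_i$ and $\kappa_i=1/\lambda_i-1/\lambda_{i+1}>0$. Submodularity gives
\[
f_i(U_i\cap U_{i+1})+f_{i+1}(U_i+U_{i+1})\le f_i(U_i)+f_{i+1}(U_{i+1})-\kappa_iH(U_i|U_{i+1}).
\]
By minimality, $U_i\subseteq U_{i+1}$. This chain is a discretized Harder--Narasimhan filtration.

Let $w_i=\sum_n\dim(Y_n\cap U_i)$. The $Y_n$ are independent, so $w_i\le H(U_i)$. We have $f_1(U_1)\le z+b$, $f_m(U_m)=b+h$ and $f_{i+1}(U_{i+1})\le f_i(U_i)-\kappa_iH(U_i)$. Therefore $\sum_{i<m}\kappa_iw_i\le z-h$. Write $w_i=\Delta_1+\cdots+\Delta_i$ with $\Delta_k\ge0$. Then
\[
\sum_{k<m}\Delta_k(1/\lambda_k-1)\le z-h,\qquad \sum_{k<m}\Delta_k\le b.
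\]
Since $\lambda+\theta^2/\lambda\ge2\theta$, we have $1-\lambda\le\theta^2(1/\lambda-1)+(1-\theta)^2$. Hence
\begin{equation}\label{eq:w}
\frac1m\sum_{i<m}w_i=\sum_{k<m}\Delta_k(1-\lambda_k)\le\theta^2(z-h)+(1-\theta)^2b.
\end{equation}

\emph{Step 2: the information in each layer.} Let $B_l=Z_l+Y_{d_l}$ and $\varepsilon_i=\min c_{\lambda_i}-\min c^d_{\lambda_i}\ge0$. Apply Lemma~\ref{lem:bl} to $U_i\subseteq U_{i+1}$ and the spaces $B_l\cap U_{i+1}$, with $\lambda=\lambda_i$. The bracket in that lemma equals $c^d_{\lambda_i}(U)-c^d_{\lambda_i}(U_i)\ge-\varepsilon_i$. Moreover, replacing the condition $U_i$ by $B_l\cap U_i$ cannot increase $I(X;B_l\cap U_{i+1}|U_i)$, as it leaves $H(B_l\cap U_{i+1}|U_i)$ unchanged. Thus
\[
I(X;U_{i+1}|U_i)\ge\frac im\sum_lI(X;B_l\cap U_{i+1}|B_l\cap U_i)-\varepsilon_i.
\]
Summing over $i<m$ and using the chain rule,
\begin{equation}\label{eq:layers}
I(X;V)\ge\frac1m\sum_{i<m}\sum_lI(X;B_l|B_l\cap U_i)-\sum_{i<m}\varepsilon_i.
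\end{equation}
By (\ref{eq:fano}), $H(B_l|X,B_l\cap U_i)\le H(Z_l|U_i)+\delta$. We also have $c_{\lambda_i}(U_i)-c^d_{\lambda_i}(U_i)\le\varepsilon_i$. These two facts give
\[
\sum_lI(X;B_l|B_l\cap U_i)\ge\sum_l\big[H(B_l|U_i)-H(Z_l|U_i)\big]-K\delta\ge b-w_i-m\varepsilon_i-K\delta.
\]
Combining this with (\ref{eq:start})--(\ref{eq:layers}), we obtain
\begin{equation}\label{eq:gain}
(K-R)F\le\theta^2(z-h)+(1-\theta)^2b+\frac bm+2\sum_{i<m}\varepsilon_i+2K\delta.
\end{equation}

\emph{Step 3: averaging.} By Lemma~\ref{lem:match}, the mean of $b/m+2\sum_{i<m}\varepsilon_i$ over $d$ is at most $9(z+b)K^{-1/4}$. Now let $S$ be uniformly random. Then $\E b=Ke_K(Z_{[K]})$ and $\E h=\sum_{s>K}e_s(Z_{[K]})$, so (\ref{eq:han}) gives $\E h\ge(\alpha-1)\E b$. Also $h\le z\le KMF$ and $b\le KF$. In particular, $z+\E b\le KMF\alpha/(\alpha-1)$. Substituting these bounds into the mean of (\ref{eq:gain}) and letting $F\to\infty$ proves (\ref{eq:thm3}).

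\subsection{Proof of Theorem 4}
Here the caches are arbitrary. Order the files uniformly at random, relabel them accordingly, and let $S=[K]$. Fix $t\in[K]$. For $i\in[t]$, let $X^i$ be the broadcast when each user $l$ requests file $l+i-1$, taken cyclically in $S$. Put $T_i=(X^1,\ldots,X^i)$, with $T_0$ empty.

Each $X^i$ is a function of $W_S$. Hence, whenever $n=l+i-1\le K$,
\begin{align*}
I(Z_l;W_S|T_{i-1},W_{<n})&\ge I(Z_l;W_S|T_i,W_{<n})\\
&\ge H(W_n|T_i,W_{<n})-\delta+I(Z_l;W_S|T_i,W_{<n+1}).
\end{align*}
For fixed $l$, these inequalities telescope in $i$. Summing also over $l$ gives
\begin{align*}
\sum_{l=1}^KI(Z_l;W_S|W_{<l})&\ge\sum_{i=1}^t\sum_{n=i}^KH(W_n|T_i,W_{<n})-o(F)\\
&\ge\sum_{i=1}^t(K-i+1-iR)F-o(F).
\end{align*}
The mean of the left side is $F\sum_{s\le K}s\bar e_s$. Write $\bar e_s=\Delta_1+\cdots+\Delta_s$ with $\Delta_\ell\ge0$. Since $N\ge\binom{K+1}2$, we have $\binom\ell2\ge\ell-1\ge\binom{K+1}2(\ell-1)/N$. Therefore
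\[
\sum_{s\le K}s\bar e_s=\sum_{\ell\le K}\Delta_\ell\left[\binom{K+1}2-\binom\ell2\right]
\le\binom{K+1}2\sum_{\ell\le K}\Delta_\ell\frac{N-\ell+1}N\le\binom{K+1}2\frac MN.
\]
Letting $F\to\infty$ and rearranging,
\[
R\ge\frac{(K+1)(2t-KM/N)}{t(t+1)}-1.
\]
This is the line through the corner points of $R_c$ at $KM/N=t-1$ and $KM/N=t$. As $t\in[K]$ is arbitrary, $R\ge R_c(M)$. The scheme of \cite{man} attains this rate with request-only delivery.

\subsection{Proof of Corollary 1}
For (a), take $\theta=g/(g+1)$ and $M=M_g$ in (\ref{eq:thm3}). The right side is $1/(g+1)+o(1)$, which matches Theorem~\ref{thm:1}.

For the other parts, let $\psi$ interpolate linearly between the points $(1/g,1/(g+1))$, so that
\[
\psi(x)=\frac{g(g+1)x+1}{(g+1)(g+2)},\qquad \frac1{g+1}\le x\le\frac1g.
\]
By (\ref{eq:sigma}), the inequality
\begin{equation}\label{eq:psi}
(K+1)\psi(x)\le\sigma(\alpha-1+x)
\end{equation}
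holds at $x=1/g$ for all $g\in[K]$. It therefore holds on $[1/K,1]$.

For (b), put $x=\sqrt{\alpha-1}$ and $\theta=1/(1+x)$. The maximum in (\ref{eq:thm3}) is then zero, and $\theta^2(\alpha-1+x)=x/(1+x)$. By (\ref{eq:psi}), it suffices to bound the ratio of $x/(1+x)$ to $\psi(x)$. This ratio is $1$ at $x=1/g$. On $[1/(g+1),1/g]$, the inequality of arithmetic and geometric means bounds it by
\[
\frac{(g+1)(g+2)}{\big(1+\sqrt{g(g+1)}\big)^2}
=1+\left(\frac{\sqrt{g+1}-\sqrt g}{1+\sqrt{g(g+1)}}\right)^2\le\frac6{3+2\sqrt2}<1.03.
\]

For (c), we use \cite[Theorem~2]{yma2}. Applied to all $K$ users, it states that for some $\ell\in[K]$,
\[
R^*(M)\ge K-\frac{K(K+1)-\ell(\ell-1)}{2(N-\ell+1)}M.
\]
With $x=(K-\ell+1)/K$, the coefficient of $M$ is at most $(K+1)x(1-x/2)/(\alpha-1+x)$. By (\ref{eq:psi}), it suffices to show that $x(1-x/2)\le1.15\,\psi(x)$ on each interval $[1/(g+1),1/g]$.

For $g=1,2,3$, this amounts to the nonnegativity of $6x^2-7.4x+2.3$, $12x^2-10.2x+2.3$ and $20x^2-12.4x+2.3$. All three have negative discriminant. For $g\ge4$, we have $\psi(x)\ge gx/(g+1)$ and $1-x/2\le(2g+1)/(2g+2)$, so the ratio is at most $1+1/(2g)<1.15$.

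\section{Conclusion}
For small buffers and $N\ge K$, we gave a coded placement that achieves the rate $K-\sigma M$. This rate is exactly optimal for linear placement with request-only delivery. Within that class, coding the caches improves the initial slope if and only if $N<3K/2$. With request-only delivery and $N\ge K(K+1)/2$, no placement of any kind improves on the uncoded one at any cache size. Whether nonlinear placement or the use of unrequested files can improve the slope $\sigma$ in general is not settled here; together they can gain at most $15\%$.

\end{document}
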